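# A SHARP POLYLOGARITHMIC ANALYSIS OF PATH FOLLOWING FOR FIXED RANK AND BOUNDED SUBDETERMINANTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear programs with $n$ variables, a fixed number $m$ of equations, and an integral matrix whose subdeterminants are bounded by a fixed constant. Starting on the central path, the duality gap can be divided by $2^t$ using $O(t+\log^m n)$ line segments inside any fixed $\infty$–norm neighbourhood. The corresponding piece of the path has length $O((t+\log n)\log^{2m-2}n)$ in the scaled $\infty$–norm, and a Newton–type algorithm follows it in that many iterations. The bounds on segments and on length are both sharp when subdeterminants up to $2^{m/2}$ are allowed and $1\le t\le n^{1/(100m)}$.

**Keywords:** Linear programming, central path, interior-point methods, scaled projections, lower bounds.

## 1 Introduction

We want to know how the cost of following the central path grows with the number $n$ of variables when the number $m$ of equations is fixed. Tunçel [15] obtained the iteration bound $O(m^2\kappa^2(D)\Delta^2t)$ for a primal–dual algorithm in an $\infty$–norm neighbourhood. Here $\Delta$ is the largest absolute subdeterminant of the integral constraint matrix, and $t$ is the number of bits of precision gained. Although $n$ does not appear, the condition number $\kappa(D)$ of the scaling matrix is unbounded along the path. We ask what dependence on $n$ remains if $\kappa(D)$ is not allowed in the bound. For the best path through the neighbourhood, the answer is an additive term $\log^m n$.

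The problems are

$$
(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},
$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. We assume that the set $\mathcal F_0$ of feasible pairs $(x,s)>0$ is nonempty. To avoid trivial cases, let $n\ge3$, $t\ge1$ and $b\ne0$, and let $A$ have no zero column. We write $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$, and $\mathbf 1$ for the all–ones vector. The central pair $(x(\mu),s(\mu))\in\mathcal F_0$ solves $Xs=\mu\mathbf 1$. For a fixed $\pi\in(0,1)$, the neighbourhood used in [11, 15] is

$$
\mathcal N(\pi):=\{(x,s)\in\mathcal F_0:\ \pi\mu\le x_js_j\le(2-\pi)\mu\ \text{ for all } j\},\qquad \mu:=x^Ts/n .
$$

Given $\mu_0>0$, we study two quantities. The first is

$$
\mathrm{Seg}(t):=\text{the least number of segments in a polygonal path in }\mathcal N(\pi)\text{ from }(x(\mu_0),s(\mu_0))\text{ to }\{\mu\le2^{-t}\mu_0\}.
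$$

For the second, put $d(s,s'):=\max_j|\log(s_j/s'_j)|$, and let $\Pi_s$ be the orthogonal projection onto the range of $S^{-1}A^T$. Differentiating $Xs=\mu\mathbf 1$ gives $\mu S^{-1}\dot s=\Pi_s\mathbf 1$. So the length of the path in the metric $d$ is

$$
\mathrm{Len}(t):=\int_{2^{-t}\mu_0}^{\mu_0}\|\Pi_{s(\mu)}\mathbf 1\|_\infty\,\frac{d\mu}{\mu}.
$$

The integrand is at most $\sqrt n$. It is the norm of the scaled projection that [15] estimates by $\kappa(D)\,m\Delta$.

Our main result (Corollary 4.7) gives the worst case of both quantities. Fix $m$, $\pi$, and a bound on $\Delta$ that is at least $2^{m/2}$. Then, for $1\le t\le n^{1/(100m)}$,

$$
\sup\mathrm{Seg}(t)=\Theta\big(t+\log^mn\big),\qquad\qquad \sup\mathrm{Len}(t)=\Theta\big((t+\log n)\log^{2m-2}n\big).
$$

The upper bounds hold for every fixed $\Delta$ and all $t\geq 1$.

The earlier worst–case bounds known to us for steps inside a neighbourhood of this path all contain a power of $n$. The classical bound is $O(\sqrt n\,t)$ (see [11]). Sonnevend, Stoer and Zhao [14] lower the exponent for special classes of problems. The bounds of Vavasis and Ye [16] and of Allamigeon et al. [2] are free of $t$ but have polynomial factors in $n$. Lee and Sidford [10] need only $\sqrt m\,t\,\mathrm{polylog}(n)$ iterations, but they reweight the constraints and follow a different path. Jiang, Kyng and Zöcklein [7] reduce $\mu$ by a constant factor per iteration by solving a nonlinear equation, without requiring the segment between two iterates to stay in the neighbourhood.

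Among lower bounds, Deza, Nematollahi and Terlaky [6] bend the path with redundant constraints, and Allamigeon et al. [1] count segments in a neighbourhood. We use both ideas, but in those papers the dimension grows. When $m$ and $\Delta$ are fixed, most dual constraints are redundant and could be deleted in advance. Our results measure what they cost when they are kept.

We now describe the algorithm. Throughout the paper,

$$
\beta:=\tfrac14\log(2-\pi)<0.18,\qquad \eta:=\beta/60 .
$$

Let $\nu_i:=\mu_0e^{-i\eta/\sqrt n}$, and let $i^*$ be the first index with $\nu_{i^*}\le2^{-t-1}\mu_0$. Put $\psi(r):=\hat r^2/(1+\hat r)$, where $\hat r$ is the point of $[-\beta/2,\beta/2]$ nearest to $r$. Scalar functions act on vectors componentwise. With $q:=\lceil\log_2(\sqrt n/\eta)\rceil$, the *trial* of an index $l$ at $(x,s)$ computes

$$
\begin{aligned}
&v^0:=0,\qquad v^h:=\Pi_s\big(\mathbf 1-Xs/\nu_l+\psi(v^{h-1})\big)\quad(h=1,\dots,q),\\
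&x^+:=\nu_lS^{-1}\big(\mathbf 1-v^q+\psi(v^{q-1})\big),\qquad s^+:=S(\mathbf 1+v^q).
\end{aligned}
$$

It *succeeds* if $\|v^q\|_\infty\le\beta/2$ and $\|X^+s^+-\nu_l\mathbf 1\|_2\le\eta\nu_l$. The vector $v^1$ is the scaled Newton step for the dual barrier, and the later vectors correct it using the same matrix. Truncating $r$ is a variant of the quadratic extension of the barrier used in [8].

**Algorithm:**

$i:=0$, $(x,s):=(x(\mu_0),s(\mu_0))$

While $(i<i^*)$ do

&emsp;factor $AS^{-2}A^T$,

&emsp;find $l\in(i,i^*]$ such that trial $l$ succeeds, and either $l=i^*$ or trial $l+1$ fails,

&emsp;$(x,s):=$ the output of trial $l$, $\ i:=l$

end

The index $l$ can be found by *bisection*. Alternatively, the *longest–step rule* tries all indices and takes the largest successful one.

Section two bounds the length of the path. Section three analyses the algorithm and then bounds $\mathrm{Seg}(t)$. Section four contains the lower bounds, and section five concludes. Implied constants depend only on $m$ and $\pi$ unless we say otherwise.

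## 2 Scaled Projections Along the Path

The results of this section also hold for real matrices, in terms of the distance $\rho_\infty\in(0,1]$ studied in [15]. We need only the following property, which is inequality (2) there. For every positive diagonal $D$ and every $r$,

$$
\|A^T(AD^2A^T)^{-1}AD^2r\|_\infty\le\|r\|_\infty/\rho_\infty. \tag{1}
$$

Let $V:=\Delta$ if $A$ is integral, and $V:=\rho_\infty^{-m}$ otherwise. The first lemma is standard.

**Lemma 2.1.** *If $(x,s)\in\mathcal F_0$, $\nu\le x_js_j\le2\nu$ for all $j$, and $\nu\le\bar\mu$, then $d(s,s(\bar\mu))\le\log(3n\bar\mu/\nu)$.*

**Proof:** Let $(\bar x,\bar s)$ be the central pair at $\bar\mu$. Since $(x-\bar x)^T(s-\bar s)=0$,

$$
\sum_j\Big(\bar\mu\frac{s_j}{\bar s_j}+\nu\frac{\bar s_j}{s_j}\Big)\le\bar x^Ts+x^T\bar s=x^Ts+n\bar\mu\le3n\bar\mu .\qquad\square
$$

A *window* is an interval $[\bar\mu/n,\bar\mu]$ with $\bar\mu\in\{\mu_0,\mu_0/n,\mu_0/n^2,\dots\}$. On a window, $s(\mu)$ stays within distance $3\log n$ of $s(\bar\mu)$. The interval $[2^{-t-2}\mu_0,\mu_0]$ is covered by $O(1+t/\log n)$ windows.

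Vernicos and Walsh [17] showed that balls in the Hilbert geometry of an $m$–dimensional polytope have volume of order $R^m$ times the number of flags, as the radius $R$ grows. The next lemma is a covering version of this fact. Bounds on the number of vertices that are linear in $\Delta$ are also known; see [3] for a better constant than the one below.

**Lemma 2.2.** *Fix $\delta\in(0,1]$. Let $\bar s>0$ be dual feasible and $R\ge1$. The dual feasible $s>0$ with $d(s,\bar s)\le R$ can be covered by $O(VR^m)$ sets of $d$–diameter at most $\delta$. The constant depends on $m$ and $\delta$.*

**Proof:** Choose generic $l_j\in(0,e^{-R}\bar s_j)$ and $u_j\in(e^R\bar s_j,2e^R\bar s_j)$. The polytope $\mathcal Q:=\{y:l\le c-A^Ty\le u\}$ then has exactly $m$ tight inequalities at each vertex.

To each vertex attach the simplex spanned by $0$ and its $m$ outer normals, which are columns of $\pm A$. These simplices lie in different normal cones, so their interiors are disjoint. They all lie in the convex hull $\mathcal C$ of the columns of $\pm A$.

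Suppose $A$ is integral, and let $A_B$ be a basis of largest absolute determinant. Cramer's rule gives $\mathcal C\subseteq A_B[-1,1]^m$. Each simplex has volume at least $1/m!$, so there are at most $2^mm!\,\Delta$ vertices.

For real $A$, let $A_B$ be a basis of smallest absolute determinant. Letting $D$ tend to the indicator of $B$ in (1) shows that $A_B^{-1}\mathcal C$ lies in the $1$–norm ball of radius $1/\rho_\infty$. Comparing volumes gives at most $(2/\rho_\infty)^m$ vertices.

The barycentric subdivision of $\mathcal Q$ has $m!$ simplices per vertex, hence $O(V)$ simplices. Fix one, with slack vectors $s^0,\dots,s^m\le2e^R\bar s$ at its vertices. A point of the ball in this simplex is a convex combination $s=\sum\lambda_is^i\ge e^{-R}\bar s$. With $\epsilon:=\delta e^{-2R}/(4m+4)$ we have

$$
s\le\sum_i(\lambda_i+\epsilon)s^i\le e^{\delta/2}s .
$$

So two such points with the same integers $\lfloor(2/\delta)\log(\lambda_i+\epsilon)\rfloor$, $0\le i\le m$, are within distance $\delta$. Each of these integers takes $O(R)$ values. The one belonging to the largest $\lambda_i$ takes only $O(1)$ values, because that $\lambda_i$ is at least $1/(m+1)$. This gives $O(R^m)$ sets per simplex. □

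Bézout's theorem was used to bound the curvature of central paths in [4, 5]. We will apply it to approximations of low degree.

**Lemma 2.3.** *Let $F=G/h$ on an open set $\Omega\subseteq\mathbb R^m$, where $G:\mathbb R^m\to\mathbb R^m$ is polynomial of degree at most $p$ and $h$ is a polynomial without zeros in $\Omega$. Suppose $F'$ is nonsingular on $\Omega$. Let $g\neq0$, and let $u(\theta)\in\Omega$ be a $C^1$ solution of $F(u)=\theta g$ on an open set $\Theta\subseteq\mathbb R$. Then for every affine function $\ell$ and every Borel function $f\ge0$,*

$$
\int_\Theta f(\ell(u(\theta)))\,\Big|\frac{d}{d\theta}\ell(u(\theta))\Big|\,d\theta\le p^{m-1}\int_{\mathbb R}f .
$$

**Proof:** Let $Z$ be an $(m-1)\times m$ matrix with kernel $\mathbb Rg$. Suppose $\ell(u(\theta))=r$ and $\frac d{d\theta}\ell(u(\theta))\ne0$. Then $u(\theta)$ solves $ZG=0$, $\ell=r$. The Jacobian of $ZG$ there is $hZF'$, whose kernel is spanned by $u'(\theta)$. So the solution is nonsingular.

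Different $\theta$ give different solutions. By Bézout's theorem there are at most $p^{m-1}$ such $\theta$ for each $r$. The change of variables formula completes the proof. □

**Theorem 2.4.** $\ \mathrm{Len}(t)=O\big(V(t+\log n)\log^{2m-2}n\big)$.

**Proof:** Apply Lemma 2.2 to each window. The path is then covered by $O(V(t+\log n)\log^{m-1}n)$ sets of diameter $1/5$. It suffices to show that the part of the path within distance $1/5$ of a given $\bar s=s(\bar\mu)$ has total length $O(\log^{m-1}n)$.

Let $\Pi:=\Pi_{\bar s}$ and let $\mathcal L$ be its range, of dimension $m$. Write $s(\mu)=\bar S(\mathbf 1+u)$ with $u\in\mathcal L$, and let $\phi(r):=r/(1+r)$. The equation $AS^{-1}\mathbf 1=b/\mu$ becomes

$$
F(u):=\Pi\phi(u)=\theta g,\qquad g:=\frac{\Pi\mathbf 1}{\|\Pi\mathbf 1\|_2},\qquad\theta:=\Big(1-\frac{\bar\mu}{\mu}\Big)\|\Pi\mathbf 1\|_2 .
$$

Use $\theta$ as the parameter, and let $E:=\{\theta:\|u(\theta)\|_\infty\le1/4\}$. This set contains the part of the path in question, and $E\subseteq[-\sqrt n,\sqrt n]$. The length of that part is at most $\frac43\int_E\|u'\|_\infty d\theta$.

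On $[-\frac12,\frac12]$ we have $\phi'\ge4/9$ and $|\phi''|\le16$. Let $\epsilon:=1/(20n)$. A Taylor polynomial $\tilde\phi$ of degree $p=O(\log n)$ satisfies $|\phi-\tilde\phi|\le\epsilon$ and $|\phi'-\tilde\phi'|\le\epsilon$ on this interval. Extend $\tilde\phi$ affinely to a $C^1$ function on $\mathbb R$.

Now $\tilde\phi'\ge1/3$, so $\tilde F:=\Pi\tilde\phi$ is strongly monotone on $\mathcal L$ with modulus $1/3$. It is therefore a $C^1$ diffeomorphism of $\mathcal L$. Put $\tilde u(\theta):=\tilde F^{-1}(\theta g)$. For $\theta\in E$,

$$
\|u-\tilde u\|_2\le3\|\tilde F(u)-F(u)\|_2\le3\sqrt n\,\epsilon<1/4 .
$$

In particular $\|\tilde u\|_\infty<1/2$. The inverses of $F'(u)$ and $\tilde F'(\tilde u)$ have norm at most $3$, so

$$
\|u'-\tilde u'\|_2\le9\|F'(u)-\tilde F'(\tilde u)\|_2\le9(48\sqrt n\,\epsilon+\epsilon)=O(1/\sqrt n).
$$

Hence $\int_E\|u'\|_\infty\le\int_E\|\tilde u'\|_\infty+O(1)$.

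Take $m$ rows of $\bar S^{-1}A^T$ with the largest absolute determinant, indexed by $B$. Cramer's rule gives $\|w\|_\infty\le\sum_{j\in B}|w_j|$ for all $w\in\mathcal L$. On $\Omega:=\{u\in\mathcal L:\|u\|_\infty<1/2\}$ the map $\tilde F$ is polynomial of degree at most $p$. Lemma 2.3, with $f$ the indicator of $(-\frac12,\frac12)$, gives $\int_E|\tilde u_j'|\le p^{m-1}$. So $\int_E\|\tilde u'\|_\infty\le mp^{m-1}$. □

## 3 Analysis of the Number of Steps

Call $(x,s)\in\mathcal F_0$ *balanced* if there is a $\nu>0$ with $|\log(x_js_j/\nu)|\le\beta$ for all $j$. We begin with two routine estimates.

**Lemma 3.1.** *If $(x,s)$ and $(x',s')$ are balanced and $d(s,s')\le\beta$, then the segment joining them lies in $\mathcal N(\pi)$.*

**Proof:** At the point $(\hat x,\hat s)$ with parameter $\alpha$, the vector $\hat s$ is within distance $\beta$ of both $s$ and $s'$. So $\hat x_j\hat s_j=(1-\alpha)x_j\hat s_j+\alpha x'_j\hat s_j$ is within a factor $e^{2\beta}$ of $(1-\alpha)\nu+\alpha\nu'$. Any two of these products have ratio at most $e^{4\beta}=2-\pi$, and $1/(2-\pi)\ge\pi$. □

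**Lemma 3.2.** *If $(x,s)\in\mathcal F_0$ and $\|Xs-\nu\mathbf 1\|_2\le\eta\nu$, then $d(s,s(\nu))\le5\eta$.*

**Proof:** Let $\xi_j:=\sqrt{x_j/x_j(\nu)}$ and $\zeta_j:=\sqrt{s_j/s_j(\nu)}$. Orthogonality gives $\sum(\xi_j^2-1)(\zeta_j^2-1)=0$, that is,

$$
\sum(\xi_j-\zeta_j)^2=\sum(1-\xi_j\zeta_j)^2\le\eta^2 .
$$

The geometric mean of $\xi_j$ and $\zeta_j$ is within $\eta$ of $1$. Hence $|\zeta_j-1|\le2\eta$, and $|\log\zeta_j^2|\le5\eta$. □

**Theorem 3.3.** *The algorithm moves along segments contained in $\mathcal N(\pi)$ and stops with $\mu\le2^{-t}\mu_0$.*

*(a) With bisection it takes $O(V(t+\log n)\log^{2m-2}n)$ iterations. Each uses one factorization and $O(\log n\,\log(nt))$ solves with the factors.*

*(b) With the longest–step rule it takes $O(V(t+\log n)\log^{m-1}n)$ iterations. Each uses one factorization and $O(\sqrt n\,t)$ trials.*

**Proof:** Since $AS^{-1}\Pi_s=AS^{-1}$, every trial has $Ax^+=b$. Also $s^+-s$ lies in the range of $A^T$. A successful trial therefore gives a balanced pair with $d(s,s^+)\le\beta$, and Lemma 3.1 applies. The final value of $\mu$ is at most $(1+\eta)\nu_{i^*}\le2^{-t}\mu_0$.

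We claim that trial $l$ succeeds at index $i$ whenever

$$
d(s(\nu_i),s(\nu_l))\le5\eta. \tag{2}
$$

By Lemma 3.2, $v^*:=S^{-1}s(\nu_l)-\mathbf 1$ satisfies $\|v^*\|_\infty\le e^{10\eta}-1\le\beta/4$. For $|r|\le\beta/2$ we have

$$
(1+r)(1-r+\psi(r))=1. \tag{3}
$$

Thus $\mathbf 1-v^*+\psi(v^*)=Sx(\nu_l)/\nu_l$. As $\Pi_sSx(\nu_l)=\Pi_sSx$, the vector $v^*$ is a fixed point of the recursion.

The function $\psi$ is $\frac12$–Lipschitz, so $\|v^h-v^*\|_2\le2^{-h}\sqrt n\,\beta/4$. This gives $\|v^q\|_\infty\le\beta/2$ and $\|v^q-v^{q-1}\|_2\le\eta$. By (3),

$$
x_j^+s_j^+/\nu_l-1=(1+v_j^q)\big(\psi(v_j^{q-1})-\psi(v_j^q)\big).
$$

This vector has $2$–norm at most $\eta$, which proves the claim.

Since $\|\Pi_s\mathbf 1\|_\infty\le\sqrt n$, we always have $d(s(\nu_l),s(\nu_{l+1}))\le\eta$. So trial $i+1$ succeeds, and bisection finds a suitable $l$ in $O(\log i^*)=O(\log(nt))$ trials. If trial $l+1$ fails, the claim gives $d(s(\nu_i),s(\nu_l))>4\eta$. There are therefore at most $1+\mathrm{Len}(t+2)/(4\eta)$ iterations, and Theorem 2.4 gives (a).

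For (b), cover the path by $O(V(t+\log n)\log^{m-1}n)$ sets of diameter $5\eta$. Suppose the algorithm visits indices $i<i'$ with $s(\nu_i)$ and $s(\nu_{i'})$ in the same set. Then trial $i'$ succeeded at $i$, so $i'$ is the very next index visited. Each set thus accounts for at most two iterations. □

### 3.1 Removing $n$ from the Coefficient of $t$

Let $a_1,\dots,a_k$ be the distinct columns of $A$, and let $C_i$ index the columns equal to $a_i$. Put $r_i:=\min_{j\in C_i}s_j$, an affine function of $y$. For $j\in C_i$ we have $s_j=r_i+o_j$ with a constant *offset* $o_j\ge0$. Consequently

$$
d(s,s')=\max_i|\log(r_i/r_i')|. \tag{4}
$$

We first treat problems with few distinct offsets. We then use the width of the neighbourhood to reduce the general case to this one.

**Lemma 3.4.** *Suppose $(D)$ has at most $C\log n$ distinct inequalities. Then $\{s(\mu):2^{-t-1}\mu_0\le\mu\le\mu_0\}$ can be covered by $O(t+\log^mn)$ sets of diameter at most $\beta$. The constant depends on $m$, $\pi$, $k$ and $C$.*

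**Proof:** For bounded $n$ the path has length $O(t)$, so assume $n$ is large.

*Step 1: the speed of $r_i$.* Let $H:=AS^{-2}A^T=\sum h_ia_ia_i^T$, where $h_i\ge r_i^{-2}$. Along the path, $\mu\dot r_i/r_i=a_i^TH^{-1}b/(\mu r_i)$. For each set $I$ of $m-1$ distinct columns, put

$$
P_I:=\Big(\frac{\prod_{l\in I}h_l}{\det H}\Big)^{1/2}\frac{\det[a_i,A_I]}{r_i},\qquad
Q_I:=\Big(\frac{\prod_{l\in I}h_l}{\det H}\Big)^{1/2}\frac{\det[b,A_I]}{\mu}.
$$

The Cauchy–Binet formula gives

$$
\sum_IP_IQ_I=\frac{\mu\dot r_i}{r_i},\qquad\sum_IP_I^2=\frac{a_i^TH^{-1}a_i}{r_i^2}\le1,\qquad\sum_IQ_I^2=\|\Pi_s\mathbf 1\|_2^2\le n .
$$

So each nonzero term satisfies $|P_IQ_I|\le n\min\{|P_I/Q_I|,|Q_I/P_I|\}$. Let $\mathcal T_i$ list the numbers $|\det[a_i,A_I]/\det[b,A_I]|$ over those $I$ for which both determinants are nonzero. It has $O(1)$ entries, it does not depend on $\mu$, and

$$
\Big|\frac{\mu\dot r_i}{r_i}\Big|\le n\sum_{\tau\in\mathcal T_i}\min\Big\{\frac{\tau\mu}{r_i},\frac{r_i}{\tau\mu}\Big\}. \tag{5}
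$$

*Step 2: active constraints.* Consider a window $[\bar\mu/n,\bar\mu]$, and let $\bar r_i$ be the value of $r_i$ at $\bar\mu$. Call $j\in C_i$ *active* if $o_j/(\tau\bar\mu)\in[n^{-15},n^{15}]$ for some $\tau\in\mathcal T_i$. Let $\chi$ be the number of distinct active inequalities. Each inequality is active in $O(1)$ windows, so the sum of $\chi$ over all windows is $O(\log n)$.

We claim that, for inactive $j\in C_i$, the ratio $r_i/(r_i+o_j)$ varies by $O(n^{-3})$ on the window. Recall that $r_i/\bar r_i\in[n^{-3},n^3]$ there.

If $o_j/\bar r_i\notin[n^{-6},n^6]$, the ratio stays within $n^{-3}$ of $0$ or stays within $n^{-3}$ of $1$. Otherwise, inactivity gives $\bar r_i/(\tau\bar\mu)\notin[n^{-9},n^9]$ for all $\tau\in\mathcal T_i$. Then $r_i/(\tau\mu)\notin[n^{-5},n^5]$ throughout the window. By (5), $\log r_i$ varies by $O(n^{-4}\log n)$, and the claim follows.

*Step 3: a model of low degree.* On the interior of the dual feasible region define

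$$
\Phi(y):=-\sum_{j\text{ active}}\log s_j-\sum_i\Big(\sum_{j\in C_i\text{ inactive}}\frac{\bar r_i}{\bar r_i+o_j}\Big)\log r_i .
$$

A zero offset is never active, so each $-\log r_i$ has coefficient at least $1$. Hence $\Phi$ is self–concordant, and $\nabla^2\Phi\succeq\sum a_ia_i^T/r_i^2$. By Step 2, at the central point $y(\mu)$,

$$
\nabla\Phi-b/\mu=\sum_i\epsilon_ia_i/r_i\qquad\text{with}\qquad\sum_i|\epsilon_i|=O(n^{-2}).
$$

So $\Phi(y)-b^Ty/\mu$ has Newton decrement $\lambda=O(n^{-2})$ at $y(\mu)$. A self–concordant function with decrement $\lambda<1$ at a point has a minimizer within local norm $\lambda/(1-\lambda)$ of that point [12, Section 4.1]. Thus $\nabla\Phi(\tilde y)=b/\mu$ has a solution $\tilde y(\mu)$ whose slack is within distance $O(n^{-2})$ of $s(\mu)$.

After clearing denominators, $\nabla\Phi$ has degree at most $k+\chi$. Apply Lemma 2.3 with $\theta=1/\mu$, $\ell=r_i$, and $f(r)=1/r$ on $[n^{-4}\bar r_i,n^4\bar r_i]$, zero elsewhere. By (4), the curve $\tilde y$ has length $O((k+\chi)^{m-1}\log n)$ on the window. Cut it into arcs of length at most $\beta/2$. The corresponding arcs of the central path have diameter at most $\beta$.

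Finally, $\sum\chi=O(\log n)$ gives

$$
\sum_{\text{windows}}(k+\chi)^{m-1}\log n=O(t+\log^mn).\qquad\square
$$

**Theorem 3.5.** *If $A$ is integral, then $\mathrm{Seg}(t)=O(t+\log^mn)$, with a constant depending only on $m$, $\pi$ and $\Delta$.*

**Proof:** Here $k\le(2\Delta+1)^m$. Within one class $C_i$, number the offsets so that $0=o_1\le o_2\le\cdots$. Group the indices $j$ by the value of $\lfloor\beta^{-1}\log j\rfloor$. Replace $o_j$ by $o_{j^-}$, where $j^-$ is the first index in the group of $j$.

Doing this in every class changes only $c$. The new problem has the same functions $r_i$, hence the same feasible $y$ and, by (4), the same metric. It has $O(\log n)$ distinct inequalities, so Lemma 3.4 applies to it.

Put $g_i:=\sum_{j\in C_i}1/(r_i+o_j)$ and $g_i':=\sum_{j\in C_i}1/(r_i+o_{j^-})$. At most $e^\beta l$ indices have $j^-\le l$, and $1/(r_i+o_l)$ is nonincreasing in $l$. Summation by parts therefore gives $g_i\le g_i'\le e^\beta g_i$.

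Let $y'(\mu)$ be the central path of the new problem, so that $\mu\sum g_i'a_i=b$. In the original problem define

$$
s:=c-A^Ty'(\mu),\qquad x_j:=\frac{\mu\,g_i'}{g_i\,s_j}\quad(j\in C_i).
$$

Then $Ax=b$ and $\mu\le x_js_j\le e^\beta\mu$. As $\mu$ runs from $\mu_0$ to $2^{-t-1}\mu_0$, these pairs form a balanced curve that ends with gap at most $2^{-t}n\mu_0$. Its slack vectors are covered by $O(t+\log^mn)$ sets of diameter $\beta$.

The curve starts at a pair with $Xs=\mu_0w$ for some $w\in[1,e^\beta]^n$. The map $(x,s)\mapsto Xs$ is a homeomorphism from $\mathcal F_0$ onto the open positive orthant (see [9]). So the preimage of the segment from $\mu_0\mathbf 1$ to $\mu_0w$ is a balanced curve joining $(x(\mu_0),s(\mu_0))$ to this pair. By Lemmas 2.1 and 2.2, $O(\log^mn)$ more sets cover its slack vectors.

On the combined curve, take a shortest sequence of points from the first to the last in which consecutive slack vectors are within distance $\beta$. It has at most two points in each covering set. Lemma 3.1 turns it into the required polygonal path. □

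## 4 Analysis of the Worst Case

For $(x,s)\in\mathcal N(\pi)$, the *weights* $w_j:=x_js_j/\mu$ lie in $[\pi,2]$ and sum to $n$. Viewing the slacks as functions of $y$, the equation $Ax=b$ reads

$$
\sum_j\frac{w_j}{s_j}\nabla s_j=-\frac b\mu. \tag{6}
$$

**Lemma 4.1.** *Suppose a segment lies in $\mathcal N(\pi)$ and $\mu_0/2\le\mu\le\mu_0$ on it. Then any two of its points satisfy $s_j'/s_j\le16/\pi$ for all $j$.*

**Proof:** At their midpoint, the $j$th product is at least $x_js_j'/4$ and at most $2\mu_0$. Also $x_js_j\ge\pi\mu_0/2$. □

We will make each variable $y_{i+1}$ rise and fall many times whenever $y_i$ passes once through its range. The device is a sum of simple fractions with many sign changes.

Let $W$ be $[\pi,2]$ or $\{1\}$, let $0<\omega<1$, and let $L\ge1$ be an integer. A *$W$–oscillator* of ratio $\omega$, order $L$ and size $J$ is a list of $J$ pairs $(\sigma_j,o_j)\in\{\pm1\}\times[0,\infty)$ such that

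$$
(-1)^l\sum_{j=1}^J\frac{\sigma_jw_j\,\omega^l}{\omega^l+o_j}\ge1\qquad\text{for }l=0,\dots,L\text{ and all }w\in W^J. \tag{7}
$$

Part (b) of the next lemma uses a product of the kind introduced by Newman [13] for rational approximation of $|x|$.

**Lemma 4.2.**

*(a) Let $B:=\lceil20/\pi\rceil$. There is a $[\pi,2]$–oscillator of ratio $B^{-2}$, order $L$ and size at most $B^{L+2}$.*

*(b) For every integer $p\ge1$ there is a $\{1\}$–oscillator of ratio $e^{-1/p}$, order $L$ and size at most $3(L+2)^2e^{15p}$.*

**Proof:** (a) For $0\le k\le L$, take $B^{L+1-k}$ copies of $((-1)^k,\omega^k)$. In (7), the copies with $k=l$ contribute at least $\frac\pi2B^{L+1-l}$. Those with any other given $k$ contribute at most $2B^{L+1-l}B^{-|k-l|}$ in absolute value. So the left side is at least $B^{L+1-l}\big(\frac\pi2-\frac4{B-1}\big)\ge1$.

(b) Let $z_0:=0$ and $z_k:=\omega^{k-1/2}$ for $1\le k\le L$. Consider

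$$
f(r):=\prod_{k=1}^L\frac{r-z_k}{r+z_k}=\sum_{k=0}^L\gamma_k\frac r{r+z_k},
$$

where the sum comes from the partial fraction expansion of $f(r)/r$. For $a>0$,

$$
\sum_{i\ge1}\log\coth\frac i{2a}\le a\int_0^\infty\log\coth\frac x2\,dx=2a\sum_{i\text{ odd}}\frac1{i^2}\le\frac{5a}2 .
$$

We have $|\gamma_0|=1$ and, for $k\ge1$,

$$
|\gamma_k|=2\prod_{1\le i\le L,\ i\ne k}\coth\frac{|i-k|}{2p}\le2e^{5p}.
$$

Similarly, for $0\le l\le L$,

$$
(-1)^lf(\omega^l)=\prod_{k=1}^L\tanh\frac{|2(l-k)+1|}{4p}\ge e^{-10p}.
$$

Let $N_k$ be an integer nearest to $(L+2)e^{10p}\gamma_k$, and take $|N_k|$ copies of $(\mathrm{sign}\,N_k,z_k)$. The left side of (7) is at least $(L+2)-(L+1)/2\ge1$. The bound on the size follows from the bound on $|\gamma_k|$. □

Now let $T,K\ge1$ be integers, and take a $W$–oscillator of order $L:=T+mK$. Put $\lambda_i:=(\omega/(8J))^{i-1}$. We define levels $m,m-1,\dots,0$ of dual constraints, writing $n_i$ for the number of constraints in levels $i,\dots,m$.

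- Level $m$ is the constraint $y_m\ge0$.
- Level $i$, for $1\le i<m$, consists of $y_i\ge0$ and $M_i:=\lceil16J\omega^{-K-1}n_{i+1}\rceil$ copies of the system
$$y_i+\sigma_jy_{i+1}+\lambda_io_j\ge0\qquad(j=1,\dots,J).$$
- Level $0$ consists of $n-n_1$ copies of $y_1+10\ge0$.

The objective is to maximize $-y_1$. Counting level by level gives

$$
n_1\le(19J^2\omega^{-K-1})^{m-1}. \tag{8}
$$

Each column of $A$ has one or two nonzero entries, equal to $\pm1$. So $\Delta\le2^{m/2}$ by Hadamard's inequality. The point $y_i=2^{-i}$ is strictly feasible. Both signs occur among the $\sigma_j$, so recession directions satisfy $y_1\ge\dots\ge y_m\ge0$. The dual level sets are therefore bounded, and $\mathcal F_0\ne\emptyset$.

**Lemma 4.3.** *Consider this problem, and pairs in $\mathcal N(\pi)$ whose weights lie in $W$.*

*(a) On a continuous curve of such pairs that runs from $y_1=1$ to $y_1=\omega^T$, the total variation of $\log y_m$ is at least $TK^{m-1}\log(1/\omega)$.*

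*(b) Let $n$ be large, $n_1\le\sqrt n$ and $\mu_0:=12/n$. Then $\mu\ge\mu_0$ implies $y_1>1$. For every $t\geq1$, $\mu\le2^{-t}\mu_0$ implies $y_1<2^{-t}n^{-1/3}$.*

**Proof:** For $i\ge1$ let $E_i:=\sum w_j/s_j>0$, summed over level $i$. Let $\Gamma_i:=\sum\sigma_jw_j/s_j$, summed over the oscillator copies in level $i$, with $\Gamma_m:=0$. Component $i+1$ of (6) says that $\Gamma_i=-E_{i+1}$ for $1\le i<m$. Since $c\ge0$,

$$
y_iE_i=\sum_{l\ge i}(y_lE_l+y_{l+1}\Gamma_l)=\sum_{j\text{ in levels}\,\ge\,i}w_j\frac{s_j-c_j}{s_j}\le2n_i. \tag{9}
$$

(a) Suppose $1\le i<m$ and $y_i=\lambda_i\omega^l$ with $0\le l\le L$. If $y_{i+1}$ were replaced by $0$ in the denominators of $\Gamma_i$, then (7) would give $(-1)^ly_i\Gamma_i\ge M_i$.

Let $l$ be even, and suppose $y_{i+1}\le y_i/(8J)$. Restoring $y_{i+1}$ changes each of the $JM_i$ terms of $y_i\Gamma_i$ by at most $2y_{i+1}/(y_i-y_{i+1})<1/(2J)$. Then $\Gamma_i>0$, which contradicts $\Gamma_i=-E_{i+1}$. Hence

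$$
y_{i+1}>y_i/(8J)=\lambda_{i+1}\omega^{l-1}\qquad(l\text{ even}). \tag{10}
$$

Let $l$ be odd. Every term of $\Gamma_i$ is decreasing in $y_{i+1}$, so $y_iE_{i+1}=-y_i\Gamma_i\ge M_i$. By (9),

$$
y_{i+1}\le2n_{i+1}y_i/M_i\le\lambda_{i+1}\omega^{l+K}\qquad(l\text{ odd}). \tag{11}
$$

Call an arc an *$(i,l)$–crossing* if $y_i$ equals $\lambda_i\omega^l$ at one end and $\lambda_i\omega^{l+1}$ at the other. Let $i<m$ and $l<L$. By (10) and (11), an $(i,l)$–crossing has $y_{i+1}>\lambda_{i+1}\omega^l$ at one end and $y_{i+1}\le\lambda_{i+1}\omega^{l+K}$ at the other. By continuity it contains nonoverlapping $(i+1,l')$–crossings for $l'=l,\dots,l+K-1$.

The given curve contains nonoverlapping $(1,l)$–crossings for $l=0,\dots,T-1$. Repeat the subdivision $m-1$ times; all indices stay below $L$. We obtain $TK^{m-1}$ nonoverlapping arcs, and $\log y_m$ changes by $\log(1/\omega)$ on each.

(b) The total weight $\bar w$ of level $0$ lies in $[n-2\sqrt n,n]$. The first component of (6) is

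$$
\frac1\mu=\frac{\bar w}{y_1+10}+E_1 .
$$

If $\mu\ge12/n$, then $y_1+10>\mu\bar w>11$. If $\mu\le2^{-t}\mu_0\le6/n$, the first term on the right is at most $0.6/\mu$, so $E_1\ge0.4/\mu$. Then (9) gives $y_1\le5n_1\mu\le60\cdot2^{-t}/\sqrt n$. □

**Theorem 4.4.** *Fix $m\ge1$ and $\pi\in(0,1)$, and let $n$ be large. Each of the following holds for some problem with $A\in\{0,\pm1\}^{m\times n}$ and $\Delta\le2^{m/2}$, and some $\mu_0$.*

*(a) $\mathrm{Seg}(1)=\Omega(\log^mn)$.*

*(b) For any given $t$ with $1\le t\le n^{1/(100m)}$, $\ \mathrm{Len}(t)=\Omega((t+\log n)\log^{2m-2}n)$.*

**Proof:** (a) Use Lemma 4.2(a) with $T=K=\lfloor\epsilon\log n\rfloor$. For a small $\epsilon=\epsilon(m,\pi)>0$ we have $\omega^T\ge n^{-1/3}$ and, by (8), $n_1\le\sqrt n$.

By Lemma 4.3(b), every admissible polygonal path contains an arc on which $y_1$ goes from $1$ to $\omega^T$ while staying between these values. The same lemma gives $\mu_0/2<\mu<\mu_0$ on this arc. The variation of $\log y_m$ on the arc is at least $2K^m\log B$. Since $y_m$ is a slack, Lemma 4.1 shows that one segment contributes at most $\log(16/\pi)\le\log B$. So there are at least $K^m$ segments.

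(b) Let $\epsilon:=1/(100m)$, and use Lemma 4.2(b) with

$$
p:=\lfloor\epsilon\log n\rfloor,\qquad K:=p^2,\qquad T:=\lfloor p\log(2^tn^{1/3})\rfloor .
$$

For large $n$ we have $L+2\le n^{2\epsilon}$, $J\le3n^{19\epsilon}$ and $\omega^{-K-1}\le3n^\epsilon$. So (8) gives $n_1\le n^{40\epsilon m}\le\sqrt n$. Also $\omega^T\ge2^{-t}n^{-1/3}$. On the central path all weights equal $1$, and Lemma 4.3 gives

$$
\mathrm{Len}(t)\ge TK^{m-1}/p=\Omega\big((t+\log n)\log^{2m-2}n\big).\qquad\square
$$

Part (a) applies to the generic algorithm of [15], even if the centering parameter in $[0,1]$ and the step size $\alpha\le1$ are chosen freely at each iteration. Along such a step, each of $x_js_j-\pi\mu$ and $(2-\pi)\mu-x_js_j$ is a multiple of $\alpha^2$ plus an affine function that is nonnegative on $[0,1]$ (see [15, Lemma 3.1]). It is therefore either nonnegative or concave. So a step with both ends in $\mathcal N(\pi)$ lies wholly in $\mathcal N(\pi)$.

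### 4.1 Dependence on $t$ and $\Delta$

**Lemma 4.5.** *For fixed $m$, large $n$ and $1\le t\le\sqrt n$, some problem with $\Delta=1$ has $\mathrm{Seg}(t)=\Omega(t)$.*

**Proof:** Let $B:=20/\pi^2$. Maximize $-y_1$ subject to $y_1+B^{-l}\ge0$ for integers $1\le l\le t$, and $-1\le y_i\le1$ for $i\ge2$. Let the remaining constraints, at least $n/2$ of them, be copies of $y_1\ge0$.

In $\mathcal N(\pi)$, equation (6) gives $\pi n/2\le y_1/\mu\le n$. So the variable $x_j$ of a constraint $y_1+o\ge0$ with $o=B^{-l}$ satisfies

$$
\pi\,\frac{y_1}{y_1+o}\le nx_j\le\frac4\pi\,\frac{y_1}{y_1+o}.
$$

Suppose one segment contains points with $y_1=o/B$ and $y_1=Bo$. Linear interpolation gives $nx_j\le8/(\pi B)<\pi/2$ at $y_1=o$, a contradiction.

With $\mu_0:=2/(\pi n)$, the value of $y_1$ must go from at least $1$ to at most $2^{1-t}/\pi$. For large $t$ it crosses $\Omega(t)$ disjoint intervals $(o/B,Bo)$, and each requires a vertex of the polygonal path. For bounded $t$ there is nothing to prove. □

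**Theorem 4.6.** *For every large integer $K$ there is a problem with $m=2$, $\Delta=K$ and $n=K^4$ for which $\mathrm{Seg}(1)$ and $\mathrm{Len}(1)$ are both $\Omega(\Delta)$.*

**Proof:** Maximize $-y_2$ subject to

$$
s_k:=y_2-ky_1+k^2/2\ge0\qquad(k=0,\dots,K)
$$

and $n-K-1$ copies of $y_1\ge0$. Let $\mu_0:=K^2/(4n)$. Sums below run over $0\le k\le K$. In $\mathcal N(\pi)$,

$$
\sum x_k=1,\qquad y_1\sum kx_k=\mu\,(n-O(K)),\qquad\sum x_ks_k\le2(K+1)\mu .
$$

If $y_1\le K$ or $\mu\le\mu_0$, then $\mu=O(K^{-2})$, and so $\sum x_ks_k=O(1/K)$.

Note that $s_k=(y_2-y_1^2/2)+(k-y_1)^2/2$. If $y_1\le K$, feasibility gives $y_2-y_1^2/2>-1/8$. Then $\sum x_k(k-y_1)^2\le1$, and therefore

$$
n\mu=y_1^2+O(K). \tag{12}
$$

If $y_1>K$ and $\mu\le\mu_0$, then $s_k\ge(K-k)^2/2$ gives $\sum kx_k\ge K-1$. This forces $n\mu\ge K(K-1)$, which is impossible. So an admissible path starts at $y_1=K/2+O(1)$ and ends with $y_1\le K/\sqrt8+O(1)$.

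Let $l\in[0.4K,0.45K]$ be an integer. By (12), $\mu_0/2\le\mu\le\mu_0$ whenever $l-1\le y_1\le l$. At $y_1=l$ we have $s_l=\min_ks_k=O(1/K)$. At $y_1=l-1$ we have $s_l>1/2$. By Lemma 4.1, no segment contains points of both kinds. Hence $\mathrm{Seg}(1)=\Omega(K)$. Finally, Lemma 3.1 gives $\mathrm{Seg}(1)\le1+\mathrm{Len}(1)/\beta$. □

Thus, already for $m=2$, the factor $\Delta$ in Theorems 2.4 and 3.3 cannot be replaced by $\Delta^{1-\epsilon}$, whatever power of $\log n$ is allowed.

Since $\mathrm{Seg}(t)\ge\mathrm{Seg}(1)$, Theorems 2.4, 3.5 and 4.4 and Lemma 4.5 give the main result.

**Corollary 4.7.** *Fix $m\ge1$, $\pi\in(0,1)$ and $\Delta_0\ge2^{m/2}$. Let $n$ be large and $1\le t\le n^{1/(100m)}$. Taking suprema over integral $m\times n$ matrices with $\Delta\le\Delta_0$, and over $b$, $c$ and $\mu_0$,*

$$
\sup\mathrm{Seg}(t)=\Theta(t+\log^mn),\qquad\sup\mathrm{Len}(t)=\Theta\big((t+\log n)\log^{2m-2}n\big).
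$$

*The constants depend only on $m$, $\pi$ and $\Delta_0$.*

## 5 Conclusion

For fixed $m$ and $\Delta$, the number of segments needed per bit of precision is independent of $n$, apart from an additive term of order $\log^mn$. Once subdeterminants up to $2^{m/2}$ are allowed, no method whose steps stay in $\mathcal N(\pi)$ avoids that term in the worst case. Any bound that is polylogarithmic in $n$ must also grow polynomially with $\Delta$, already for $m=2$. In this sense the pseudo–polynomial character of the analysis in [15] is unavoidable.

For $m\ge2$ the path itself can be much longer than the best route through its neighbourhood. Over one halving of the gap, the worst cases are $\log^{2m-1}n$ and $\log^mn$. Lemma 4.2 shows the reason. Equal weights permit fine cancellations, while an oscillation that survives every choice of weights in $[\pi,2]$ is built on coarser scales.

Our upper bounds are not claimed for the generic algorithm with a fixed centering parameter. We also leave open the correct exponents for smaller subdeterminants, in particular for totally unimodular matrices with $m\ge2$.
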